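# Every local minimum of metric MDS separates noisy high-dimensional classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric multidimensional scaling (MDS) turns noisy high-dimensional data into a disk whose density does not depend on the data. Damrich & Kobak (2026) proved this for global minima. They also predicted that classes at distance $D$ get mixed once the number $d$ of noise dimensions of variance $\sigma^2$ exceeds $\Theta(D^2/\sigma^2)$. Since optimizers search for local minima, we ask whether a local minimum can mix the classes at all. We prove that it cannot if between-class distances exceed within-class distances by a small relative margin $\varepsilon\gg n^{-1/2}$ that dominates their fluctuations. Every local minimum then converges to the disk, but the classes occupy disjoint parts of it and the $k$NN accuracy tends to one. For Gaussian noise this covers $D^2/\sigma^2\ll d\ll\min\{\sqrt n\,D^2/\sigma^2,\ D^4/(\sigma^4\log n)\}$. With enough samples, even the worst local minimum therefore tolerates, up to a logarithm, the noise dimension predicted for non-metric MDS.

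## 1 Introduction

Metric MDS represents $n$ objects by points $z_i\in\mathbb R^2$ whose distances match given dissimilarities $D_{ij}$ in the least-squares sense (Borg & Groenen, 2005). Its loss, the stress, is not convex, so in practice one can only expect to find a local minimum.

High-dimensional noise makes all $D_{ij}$ nearly equal. Damrich & Kobak (2026) proved that the global minimum then fills a disk with a data-independent density. For classes at distance $D$, they argued heuristically that the $k$NN accuracy collapses at $d=\Theta(D^2/\sigma^2)$ noise dimensions for metric MDS and at $d=\Theta(D^4/\sigma^4)$ for non-metric MDS. Their simulations with up to about 300 points agree with both exponents.

The density of the disk does not tell us which point goes where. For exactly equal dissimilarities, all $n!$ relabelings of a local minimum are local minima, and nearly all of them mix the classes. One might expect many of these to survive a weak class signal and trap the optimizer. We therefore ask: **once the embedding has collapsed to the disk, can a local minimum mix the classes?** We find that a relative signal slightly above $n^{-1/2}$ already removes every such minimum.

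Specifically:

1. we extend the convergence to the disk from global to local minima;
2. as the main result, we prove that all local minima split the disk between the classes;
3. we deduce a $k$NN guarantee that exceeds the predicted noise dimension by a factor of up to $\sqrt n$;
4. we show that the statement fails for critical points and for one-dimensional embeddings.

## 2 Related Work

The limiting disk was found by Mattner (1992) and Buja et al. (1994). The perturbation bound of Damrich & Kobak (2026) compares stress values, so it requires near-optimal stress and does not involve labels. Non-global minima of the stress exist (Trosset & Mathar, 1997), and Murray & Pickarski (2024) showed numerically that they can display misleading clusters. Criscitiello (2026) obtained a benign landscape for the squared-stress by doubling the embedding dimension, whereas we keep the usual loss in the plane. For classical MDS, which is an eigenvalue problem, class recovery was studied by Little et al. (2023). We know of no earlier class-separation guarantee for all local minima of the stress.

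The stress is also the energy of attracting and repelling particles. Discrete global minimizers of such energies approach continuum ones (Cañizo & Patacchini, 2018). Carrillo & Shu (2023) proved radial symmetry and uniqueness of continuum local minimizers for a class of kernels, and Proposition 1 adapts their rotation argument. Segregation of two species has been analyzed for continuum ground states (Cicalese et al., 2016) and for particular equilibria (Evers et al., 2017). Here the equilibrium is discrete and arbitrary, and the difference between the species vanishes as $n$ grows.

Our proof uses several existing ideas: smoothing at the interparticle scale (see Serfaty, 2024), De Giorgi's iteration, a theorem of Ambrosio et al. (2020), and the rigidity of incompatible gradients (Ball & James, 1987).

## 3 Background

**Notation.** Embeddings are centered, $\sum_i z_i=0$, and $D_{ij}=D_{ji}>0$ for $i\ne j$. We write $r_{ij}=|z_i-z_j|$, $u_{ij}=(z_i-z_j)/r_{ij}$, and $\Pi_{ij}=I-u_{ij}u_{ij}^\top$. The empirical measure is $\mu=\frac1n\sum_i\delta_{z_i}$. Brackets $\langle\cdot\rangle$ denote the average over $i$, with functions evaluated at $z_i$. The open disk of radius $r$ around the origin is $B_r$.

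**Stable embeddings.** The stress is $\sum_{i<j}(r_{ij}-D_{ij})^2$. We call an embedding *stable* if its points are distinct, the gradient of the stress vanishes, and its Hessian is positive semidefinite. Local minima have distinct points when all $D_{ij}>0$ (de Leeuw, 1984), so they are stable. Differentiating and using $\sum_{i<j}|v_i-v_j|^2\le n\sum_i|v_i|^2$, we find that a stable embedding satisfies

$$z_i=\frac1n\sum_{j\ne i}D_{ij}u_{ij},\tag{1}$$

$$\frac1{n^2}\sum_{i<j}\frac{D_{ij}}{r_{ij}}(v_i-v_j)^\top\Pi_{ij}(v_i-v_j)\le\langle|v|^2\rangle\quad\text{for all }v_1,\dots,v_n\in\mathbb R^2.\tag{2}$$

Moving a single point, and then taking the trace, gives

$$\frac1n\sum_{j\ne i}\frac{D_{ij}}{r_{ij}}\Pi_{ij}\preceq I,\qquad\frac1n\sum_{j\ne i}\frac{D_{ij}}{r_{ij}}\le2.\tag{3}$$

**The limiting disk.** Let $R=\pi/4$ and let $\rho^*$ be the probability measure on $B_R$ with density $\rho^*(x)=2\pi^{-2}(R^2-|x|^2)^{-1/2}$. For $|x|\le R$ it satisfies (see Damrich & Kobak, 2026)

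$$V^*(x):=\int\frac{d\rho^*(y)}{|x-y|}=2,\qquad\int\frac{x-y}{|x-y|}\,d\rho^*(y)=x.\tag{4}$$

**Classes.** Fix distinct centers $m_1,\dots,m_L$ in a Euclidean space and put $M_{cc'}=|m_c-m_{c'}|^2$. Point $i$ has an arbitrary label $c_i\in\{1,\dots,L\}$, and $\mu_c=\frac1n\sum_{i:c_i=c}\delta_{z_i}$.

## 4 Local minima form a disk but keep the classes apart

The overall shape is the same for every local minimum.

**Proposition 1.** *If $n\to\infty$ and $n^{-2}\sum_{i\ne j}|D_{ij}-1|\to0$, then $\mu\to\rho^*$ weakly for every sequence of stable embeddings.*

The proof is in Appendix A. Our main result concerns the labels inside this disk.

**Theorem 2 (Separation in all local minima).** *Let $n\to\infty$ and $\varepsilon\to0$ with $\varepsilon\sqrt n\to\infty$, and suppose that*

$$\max_{i\ne j}\big|D_{ij}-1-\varepsilon M_{c_ic_j}\big|=o(\varepsilon).\tag{5}$$

*Then every sequence of stable embeddings has a subsequence and a measurable partition $A_1,\dots,A_L$ of $B_R$ such that $\mu_c\to\rho^*|_{A_c}$ weakly for every $c$.*

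In particular, the classes cannot be interleaved at any scale that tends to zero, whether as single points, stripes, or droplets.

Appendices B and C contain the proof. In outline, sliding overlapping classes through one another creates negative curvature of order $\varepsilon$ in the stress. This motion is resisted by the potential wells in which the individual points sit. We show that nearly all wells have curvature $o(\varepsilon)$. By duality, stability then provides a map $\mathbb R^2\to\mathbb R^2$ whose Jacobian is close to a different multiple of the identity on each class. A Jacobian cannot oscillate finely between such values.

**Corollary 3 (Gaussian noise).** *Let $x_i=(Dm_{c_i},\sigma g_i)$ with independent $g_i\sim\mathcal N(0,I_d)$, and let $D_{ij}=|x_i-x_j|$. For every $\eta>0$ there is $\gamma>0$, depending only on $\eta$ and the centers, with the following property. If*

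$$\frac1\gamma\,\frac{D^2}{\sigma^2}\le d\le\gamma\min\Big\{\sqrt n\,\frac{D^2}{\sigma^2},\ \frac{D^4}{\sigma^4\log n}\Big\},\tag{6}$$

*then with probability at least $1-1/n$, every local minimum of the stress has leave-one-out $k$NN accuracy at least $1-\eta$ for all $k\le\gamma n$.*

The lower bound in (6) places us in the regime where the accuracy was predicted to collapse.

> **Noise fixes the shape but need not mix the classes:** for $n\ge D^4/\sigma^4$ and $D^2/\sigma^2\ll d\ll D^4/(\sigma^4\log n)$, every local minimum of metric MDS is close to the same disk and has nearly perfect $k$NN accuracy.

## 5 Separation needs stability, two dimensions, and a large sample

**One-dimensional embeddings can mix the classes.** Let two classes alternate, so that $D_{ij}=t_{|i-j|}$ with $t_l=1$ for even $l$ and $t_l=1+\varepsilon$ for odd $l$. On centered configurations $z_1<\dots<z_n$ in $\mathbb R$, the stress agrees with a strictly convex quadratic whose minimizer is $z_i=\frac1n\sum_{j\ne i}D_{ij}\operatorname{sign}(i-j)$. This minimizer has the required order, because $n(z_{i+1}-z_i)=t_i+t_{n-i}>0$.

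It is therefore a perfectly mixed local minimum for all $n$ and all $\varepsilon>0$. Placed in the plane, it satisfies (1). So Theorem 2 also fails for planar critical points.

**A fixed sample size and iteration budget lead to collapse.** The SMACOF algorithm replaces $z_i$ by the right-hand side $z_i^+$ of (1). If all $D_{ij}=1$, monotonicity of $x\mapsto x/|x|$ gives $(z_i^+-z_j^+)\cdot(z_i-z_j)\ge2r_{ij}/n$. Distinct points thus stay distinct, and each iterate is continuous in the dissimilarities at $D_{ij}\equiv1$.

Now fix $n$, the number of iterations, and an initialization with distinct points chosen independently of the data. As $\varepsilon\to0$ in (5), the output converges to an embedding that does not depend on the labels. Since $\varepsilon=D^2/(4d\sigma^2)$ in the Gaussian model, this is consistent with the exponent 2 measured by Damrich & Kobak (2026).

## 6 Discussion

We showed that the collapse of metric MDS to a disk and the loss of class information are separate events. In large samples, the first happens long before any local minimum can mix the classes. The disk still distorts the global geometry, so this does not contradict the advantage of non-metric MDS in triplet accuracy. Our argument uses compactness and gives neither an explicit $\gamma$ nor regularity of the sets $A_c$.

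**Future work.** We have not proved that mixed local minima exist for $\varepsilon\ll n^{-1/2}$. We conjecture that they do, for the following reason. Let $\kappa_i^0=2-\frac1n\sum_{j\neq i}D_{ij}/r_{ij}$, which measures the curvature of the well holding point $i$. Applying (2) with $v_i=-v_j$ along both axes gives $\kappa_i^0+\kappa_j^0\ge2D_{ij}/(nr_{ij})$. Typical neighbors are $O(n^{-1/2})$ apart, so a positive fraction of the wells have curvature at least of order $n^{-1/2}$. Turning this into a lower bound would require controlling collective motions as well.

## A The shape of stable embeddings

**Kernels.** We use $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. With $u=x/|x|$, define

$$k_t(x)=\frac1{\sqrt{|x|^2+t^2}},\qquad P_t=\frac{t\,k_t^3}{2\pi},\qquad H_t=\nabla^2\sqrt{|x|^2+t^2}=k_t(I-uu^\top)+t^2k_t^3\,uu^\top.$$

Then $0\preceq H_t\preceq k_tI$. For $t>0$, $P_t$ is the Poisson kernel, $\hat P_t=e^{-t|\xi|}$, and $\hat k_t=2\pi e^{-t|\xi|}/|\xi|$. Since $H_t$ is a Hessian with trace $k_t+2\pi tP_t$, every finite $\mathbb R^2$-valued measure $\alpha$ satisfies

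$$\iint d\alpha(x)^\top H_t(x-y)\,d\alpha(y)=\frac1{2\pi}\int(1+t|\xi|)\,e^{-t|\xi|}\,\frac{|\xi\cdot\hat\alpha|^2}{|\xi|^3}\,d\xi.\tag{7}$$

*Proof of Proposition 1.*

**Step 1: Passing to the limit.** Let $\Delta_i=\frac1n\sum_{j\ne i}|D_{ij}-1|$, so $\langle\Delta\rangle\to0$. By (1), $|z_i|\le1+\Delta_i$. Hence the measures $\mu$ are tight, and any subsequential limit $\nu$ has compact support. Each $x\in\operatorname{supp}\nu$ is a limit of points $z_i$ with $\Delta_i\to0$. By (3),

$$\int\min\{|z_i-y|^{-1},t^{-1}\}\,d\mu(y)\le2+(\Delta_i+1/n)/t.$$

Letting $n\to\infty$ and then $t\to0$ gives $k_0*\nu\le2$ on $\operatorname{supp}\nu$. In particular $\nu$ has no atoms, so (1) passes to the limit. The matrix inequality in (3) does too, using the bounded continuous kernel $\min(1,|x|/t)^2H_0(x)$ and then $t\to0$. Thus, for $x\in\operatorname{supp}\nu$,

$$\int\frac{x-y}{|x-y|}\,d\nu(y)=x,\qquad(H_0*\nu)(x)\preceq I.\tag{8}$$

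**Step 2: Rotational symmetry.** Let $J$ be the rotation by $90^\circ$. As $H_0(x)Jx=Jx/|x|$, the first part of (8) gives

$$\int H_0(x-y)Jy\,d\nu(y)=\big((H_0*\nu)(x)-I\big)Jx.$$

By the second part, the left side of (7) is nonpositive for $t=0$ and $d\alpha=Jx\,d\nu$. Let $t\to0$ in (7), using dominated convergence on the left and Fatou's lemma on the right. We get $\xi\cdot\hat\alpha\equiv0$. This says $\operatorname{div}(Jx\,\nu)=0$, so $\nu$ is rotation invariant.

**Step 3: Identifying the limit.** By the maximum principle for Riesz potentials, an upper bound for $k_0*\nu$ on $\operatorname{supp}\nu$ holds everywhere (Landkof, 1972, Theorem 1.10). So $k_0*\nu\le2$ on $\mathbb R^2$.

Let $R'>0$ be the radius of the outermost circle in $\operatorname{supp}\nu$. The divergence theorem and (8) give $\int_{B_{R'}}k_0*\nu=2\pi R'^2$, so $k_0*\nu=2$ a.e. on $B_{R'}$. Let $\rho'$ be $\rho^*$ dilated to radius $R'$. Computing $\iint k_0(x-y)\,d\nu\,d\rho'$ in both orders gives $2=2R/R'$, so $R'=R$. Finally,

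$$\iint k_0(x-y)\,d(\nu-\rho^*)\,d(\nu-\rho^*)\le2-4+2=0.$$

Since $k_0$ is strictly positive definite, $\nu=\rho^*$. ∎

## B Regularity inside the disk

**Notation and standing assumptions.** We work under the hypotheses of Theorem 2, with $n$ so large that $\frac12\le D_{ij}\le2$ and hence $|z_i|\le2$. Put

$$h=n^{-1/2},\qquad\text{so that}\qquad 1/(nh)=h=o(\varepsilon).$$

By Proposition 1, along a subsequence $\mu_c\to\theta_c\rho^*$, where $\theta_c\ge0$ and $\sum_c\theta_c=1$. We must show that $\theta_c\in\{0,1\}$ a.e. Constants $C$ do not depend on $n$, radii, or cutoff functions. Terms $O(\cdot)$ and $o(\cdot)$ may depend on fixed radii and test functions.

Let $\Lambda$ be the Fourier multiplier $|\xi|$ and $[\cdot]$ the associated seminorm:

$$\Lambda f(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{f(x)-f(y)}{|x-y|^3}\,dy,\qquad[f]^2=\int f\Lambda f=\frac1{4\pi}\iint\frac{|f(x)-f(y)|^2}{|x-y|^3}\,dx\,dy.$$

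### B.1 A discrete maximum principle

**Lemma 4.** *For any distinct points and any $h>0$,*

$$\sup_x\,(k_h*\mu)(x)\le\max_i\frac1n\sum_{j\ne i}\frac1{r_{ij}}+\frac2{nh}.$$

*Proof.* By scaling, assume $h=1$. Define a convex decreasing $\psi\in C^1(\mathbb R)$ by $\psi(s)=(1+s)^{-1/2}$ for $s\ge2$ and $\psi'(s)=-3^{-3/2}/\max(s,\frac12)$ for $s\le2$. Then $\psi(0)=3^{-3/2}(4+\log4)>1$ and $\psi(-\frac12)<2$. Moreover,

$$(1+s)^{-1/2}\le\psi(s)\quad(s\ge0),\qquad\psi(s)\le(s+\tfrac12)^{-1/2}\quad(s>-\tfrac12).\tag{9}$$

Both bounds are clear for $s\ge2$. The first extends to $[\frac12,2]$ by comparing derivatives, since $s(1+s)^{-3/2}$ is maximal at $s=2$. It extends to $[0,\frac12]$ because $\psi$ is affine there and the bound holds at both endpoints. The second follows by comparing derivatives, since $2(s+\frac12)^{3/2}\le3^{3/2}\max(s,\frac12)$ on $(-\frac12,2]$.

The positive function $f(x)=\frac1n\sum_j\psi(|x-z_j|^2)$ tends to zero at infinity and is subharmonic where all $|x-z_j|^2>\frac12$. So it attains its maximum at a point $x^*$ with $|a|^2\le\frac12$, where $a=z_i-x^*$ for some $i$.

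Put $y_j=z_j-x^*$, so that $r_{ij}^2-|a|^2=|y_j|^2-2a\cdot y_j$. Monotonicity, convexity, and $\nabla f(x^*)=0$ give

$$\frac1n\sum_j\psi(r_{ij}^2-\tfrac12)\ge\frac1n\sum_j\Big(\psi(|y_j|^2)-2\psi'(|y_j|^2)\,a\cdot y_j\Big)=f(x^*).$$

By (9), $f\ge k_1*\mu$, and the summands on the left are at most $1/r_{ij}$ for $j\ne i$. The summand $j=i$ is less than 2. ∎

### B.2 The force field

Let $p(x)=x/(\sqrt{|x|^2+h^2}+h)$. It is the gradient of a smooth convex function, with $\operatorname{div}p=k_h$ and $\big|p(x)-x/|x|\big|\le h/|x|$. Define

$$F(x)=x-(p*\mu)(x),\qquad W=\operatorname{div}F=2-k_h*\mu,$$

$$T_c=\sum_{c'}M_{cc'}\,p*\mu_{c'},\qquad U_c=\operatorname{div}T_c.$$

Lemma 4, (3), and $P_t*k_h=k_{h+t}\le k_h$ give

$$-C\varepsilon\le W\le2,\qquad W\ge1\text{ outside }B_3,\qquad W\le P_t*W\quad(t>0).\tag{10}$$

As $0\preceq\nabla p\preceq k_hI$, the gradient fields $F$ and $T_c$ are $C$-Lipschitz. Replacing $u_{ij}$ by $p(z_i-z_j)$ in (1) costs at most $2h$, by (3). Hence

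$$\max_i|F(z_i)-\varepsilon T_{c_i}(z_i)|=o(\varepsilon),\qquad\max_i|F(z_i)|\le C\varepsilon.\tag{11}$$

The kernels $k_h$ and $p$ converge in $L^1_{\rm loc}$, so $W\to2-V^*$ in $L^1_{\rm loc}$, and $F\to0$ uniformly on $B_R$ by (4). Likewise $T_c$ converges locally uniformly to a gradient field $T_c^*$ with divergence $U_c^*=\sum_{c'}M_{cc'}\,k_0*(\theta_{c'}\rho^*)$.

The smoothed density $\tilde\mu=P_h*\mu$ satisfies $2\pi\tilde\mu=-\Lambda W$. Take $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$. In the interior of $\{\zeta=1\}$,

$$\tilde\mu=\varrho-\frac1{2\pi}\Lambda(\zeta W),\qquad\varrho(x)=\frac1{4\pi^2}\int\frac{(1-\zeta(y))W(y)}{|x-y|^3}\,dy.\tag{12}$$

**Lemma 5.** *If $\phi$ is Lipschitz with compact support in the interior of $\{\zeta=1\}$, then*

$$\Big|\int\phi\,d\mu-\int\phi\varrho\,\Big|\le C\big(h\operatorname{Lip}\phi+h+\|\nabla\phi\|_2^2+\|\zeta W\|_2^2\big).$$

*Proof.* By (12), $|\int\phi(\tilde\mu-\varrho)|\le\|\nabla\phi\|_2\|\zeta W\|_2$. Also $\int\phi\tilde\mu=\int P_h*\phi\,d\mu$.

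Let $\Gamma$ be the Gaussian with $\hat\Gamma=e^{-h^2|\xi|^2}$, so $|\Gamma*\phi-\phi|\le Ch\operatorname{Lip}\phi$. Since $|e^{-s}-e^{-s^2}|\le C\sqrt s\,e^{-s/2}$, Plancherel and Cauchy–Schwarz give

$$\Big|\int(P_h-\Gamma)*\phi\,d\mu\Big|\le C\sqrt h\,\|\nabla\phi\|_2\Big(\int k_h*\mu\,d\mu\Big)^{1/2}\le C\sqrt h\,\|\nabla\phi\|_2.$$

Adding the three bounds proves the claim. ∎

### B.3 The force is small between the points

**Lemma 6.** *On every fixed disk $B_r$ with $r<R$,*

$$\|F\|_1+\|W\|_1=O(\varepsilon),\qquad\|F\|_2+\|\nabla F\|_2+\|W\|_2=O(\varepsilon^{2/3}),\qquad\|W\|_\infty=O(\varepsilon^{1/3}).$$

*Proof.* Let $a(r)=\varepsilon+\int_{B_r}|F|$. We know that $a(R)\to0$, so assume $a(R)\le1$.

**Step 1: Bounds in terms of $a$.** Let $r,t>0$ with $r+4t\le R$, and write $a=a(r+4t)$. Since $|W|\le W+C\varepsilon$, testing $W=\operatorname{div}F$ against a cutoff gives $\int_{B_{r+3t}}|W|\le Ca/t$. For $x\in B_{r+2t}$ and $\tau=a^{1/3}$, (10) yields

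$$-C\varepsilon\le W(x)\le(P_\tau*W)(x)\le\frac{Ca}{t\tau^2}+\frac{2\tau}t\le\frac{Ca^{1/3}}t.$$

Averaging the Lipschitz function $|F|$ over the disk of radius $ta^{1/3}$ around $x$ gives $|F(x)|\le Ca^{1/3}/t^2$. Multiplying the $L^1$ and $L^\infty$ bounds,

$$\int_{B_{r+2t}}(W^2+|F|^2)\le Ca^{4/3}/t^2.$$

Let $\chi$ be a cutoff equal to 1 on $B_r$ and supported in $B_{r+t/2}$, with $|\nabla\chi|\le C/t$. As $F$ is curl-free,

$$\|\nabla(\chi F)\|_2^2=\|\operatorname{div}(\chi F)\|_2^2+\|\operatorname{curl}(\chi F)\|_2^2\le Ca^{4/3}/t^4.$$

It therefore suffices to prove $a(r)=O(\varepsilon)$ for every $r<R$.

**Step 2: A recursion.** Take $\zeta=1$ on $B_{r+t}$, supported in $B_{r+2t}$. By (10) and (12), $\varrho\ge c_0-C\varepsilon/t$ on $\operatorname{supp}\chi$, where the absolute constant $c_0>0$ comes from the region $|y|>3$.

Apply Lemma 5 to $\phi=\chi|F|$. Here $\operatorname{Lip}\phi\le C/t$, $\int\phi\le1$, and $\int\phi\,d\mu\le C\varepsilon$ by (11). With Step 1, we obtain

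$$a(r)\le Ct^{-4}\big(\varepsilon+a(r+4t)^{4/3}\big).\tag{13}$$

**Step 3: Iteration.** Fix $r<R$ and put $a_j=a(r+2^{-j}(R-r))$. Suppose that $a(r)>\varepsilon^{3/4}$. Then all $a_j>\varepsilon^{3/4}$, so (13) gives $a_{j+1}\le A\,16^ja_j^{4/3}$ with $A$ independent of $n$ and $j$.

For large $n$ we have $16^3Aa_0^{1/3}\le1$, and induction gives $a_j\le16^{-3j}a_0$ for all $j$. This contradicts $a_j\ge\varepsilon$. Hence, for each $r<R$, eventually $a(r)\le\varepsilon^{3/4}$. One more application of (13) gives $a(r)=O(\varepsilon)$. ∎

## C From stability to class separation

Fix $\Omega=B_r$ with $r<R$, and fix $\zeta$ equal to 1 on a slightly larger disk. The function $2-V^*$ vanishes on $B_R$ and satisfies $-\Lambda(2-V^*)=2\pi\rho^*$. Since $W$ is bounded and converges to it in $L^1_{\rm loc}$, (12) shows that $\varrho\to\rho^*$ uniformly on $\Omega$.

For $\chi\in C_c^\infty(\Omega)$, we can rewrite (12) on all of $\mathbb R^2$ as

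$$\chi\tilde\mu=\chi\varrho-\frac1{2\pi}\Lambda(\chi W)+E,\qquad\|E\|_2+\|E\|_{4/3}=O(\varepsilon^{2/3}).\tag{14}$$

Indeed, $2\pi E=\Lambda(\chi\zeta W)-\chi\Lambda(\zeta W)$. The inequality $\big||\xi|-|\xi'|\big|\le|\xi-\xi'|$ and Young's inequality bound its $L^2$ norm by $C\||\xi|\hat\chi\|_1\|\zeta W\|_2$. Outside $B_2$ it is $O(\|\zeta W\|_2|x|^{-3})$. Lemma 6 then gives both bounds.

### C.1 Nearly all potential wells are shallow

Write $k_{ij}=k_h(z_i-z_j)$ and define

$$\kappa_i=2-\frac1n\sum_{j\ne i}D_{ij}k_{ij},\qquad b_i=\frac1n\sum_jh^2k_{ij}^3.$$

By (3), $\kappa_i\ge\frac1n\sum_{j\ne i}D_{ij}(1/r_{ij}-k_{ij})$. Convexity of $s^{-1/2}$ gives $1/r_{ij}-k_{ij}\ge\frac12h^2k_{ij}^3$. Therefore

$$\kappa_i\ge0,\qquad b_i\le h+4\kappa_i.\tag{15}$$

We use the following result (Ambrosio et al., 2020, Theorem 1.1): *if $f\in L^1_{\rm loc}$ and $\Delta f$ is a locally finite measure, then the absolutely continuous part of $\Delta f$ vanishes a.e. on $\{\nabla f=0\}$.*

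**Lemma 7.** *There is a finite positive measure $\lambda$ on $\Omega$, singular with respect to Lebesgue measure, such that along a subsequence*

$$\limsup\frac1\varepsilon\Big(\langle\chi^2\kappa\rangle+\frac1{2\pi}[\chi W]^2\Big)\le\int\chi^2\,d\lambda\qquad\text{for all }\chi\in C_c^\infty(\Omega).$$

*Proof.*

**Step 1: The limiting force.** By Lemma 6, any cutoff of $F/\varepsilon$ inside $B_R$ has divergence and curl bounded in $L^1$. It is recovered from them by convolution with the locally integrable kernels $x/(2\pi|x|^2)$ and $Jx/(2\pi|x|^2)$, so it is precompact in $L^1$. Along a subsequence, $F/\varepsilon$ therefore converges in $L^1_{\rm loc}(B_R)$ to a gradient field $\Phi$, and $W/\varepsilon$ converges weakly to the locally finite measure $\omega=\operatorname{div}\Phi$.

Let $\Theta$ be a smooth vector field and $\chi\ge0$, and put $\phi=\chi|F-\varepsilon\Theta|$. By Lemma 6, the error in Lemma 5 is $O(h+\varepsilon^{4/3})=o(\varepsilon)$. Computing $\lim\varepsilon^{-1}\int\phi\,d\mu$ once by (11) and once by Lemma 5 gives

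$$\sum_c\int\chi\,|T_c^*-\Theta|\,\theta_c\,d\rho^*=\int\chi\,|\Phi-\Theta|\,d\rho^*.$$

Letting $\Theta\to\Phi$ in $L^1(\Omega)$ shows that $\Phi=T_c^*$ a.e. on $\Omega\cap\{\theta_c>0\}$. Apply the cited theorem to a potential of $\Phi-T_c^*$. The density of $\omega$ equals $U_c^*$ a.e. on this set, so on $\Omega$

$$\omega=\sum_c\theta_cU_c^*\,dx+\omega_s,\qquad\omega_s\text{ singular}.\tag{16}$$

We set $\lambda=\rho^*|\omega_s|$.

**Step 2: An energy inequality.** Testing (14) against $\chi W$ gives

$$\int\chi^2W\tilde\mu+\frac1{2\pi}[\chi W]^2=\int\chi^2W\varrho+O(\varepsilon^{4/3})=\varepsilon\int\chi^2\rho^*\,d\omega+o(\varepsilon).$$

The first term equals $\int P_h*(\chi^2W)\,d\mu$. Uniformly in $x$,

$$\int P_h(x-y)\,|\chi^2(y)-\chi^2(x)|\,|W(y)|\,dy=O\big(\varepsilon^{1/3}h\log(1/h)+h\big)=o(\varepsilon).$$

Here we used $|W|=O(\varepsilon^{1/3})$ for $y\in\Omega$. For $y\notin\Omega$, the integrand vanishes unless $|x-y|$ exceeds a fixed constant. Since $P_h*W\ge W$, we conclude that

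$$\langle\chi^2W\rangle+\frac1{2\pi}[\chi W]^2\le\varepsilon\int\chi^2\rho^*\,d\omega+o(\varepsilon).\tag{17}$$

**Step 3: Subtracting the class term.** By (5), $\kappa_i=W(z_i)-\varepsilon U_{c_i}(z_i)+o(\varepsilon)$ uniformly in $i$. Moreover,

$$\frac1n\sum_i\chi^2(z_i)\,U_{c_i}(z_i)\to\int\chi^2\sum_c\theta_cU_c^*\,d\rho^*.\tag{18}$$

With a fixed kernel $k_t$ on both sides, this is weak convergence. For $t>h$, replacing $k_h$ by $k_t$ changes the left side by at most a constant times

$$\iint(k_h-k_t)\,d\mu\,d\mu\le2+C\varepsilon-\iint k_t\,d\mu\,d\mu.$$

By (4), this tends to zero as $n\to\infty$ and then $t\to0$, which proves (18). Subtracting $\varepsilon$ times (18) from (17) and using (16) finishes the proof. ∎

### C.2 Stability yields a gradient that encodes the labels

Choose orthonormal coordinates in which the first coordinates $s_1,\dots,s_L$ of the centers are distinct. Write $sv$ for $(s_{c_i}v_i)_i$ and $|m|^2v$ for $(|m_{c_i}|^2v_i)_i$.

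**Lemma 8.** *There are numbers $0<\tau=o(\varepsilon)$ and smooth Jacobians $Y=\nabla\Psi$ of maps $\Psi:\mathbb R^2\to\mathbb R^2$, with $\hat Y\in L^1$, such that for $q_i=\kappa_i+\tau$,*

$$\int|\xi|\,e^{h|\xi|/2}\,|\hat Y|^2\,d\xi\le\frac C\varepsilon,\qquad\frac1n\sum_i\frac{|Y(z_i)-s_{c_i}I|^2}{q_i}\le\frac C\varepsilon.\tag{19}$$

*Proof.*

**Step 1: Smoothing the stability inequality.** Let

$$Q(v,v')=\frac1{n^2}\sum_{i,j}v_i^\top H_h(z_i-z_j)v_j',\qquad Q(v)=Q(v,v).$$

By (7) and (10), $0\le Q(v)\le C\langle|v|^2\rangle$.

Inequality (2) remains true with $k_{ij}$ in place of $1/r_{ij}$. The matrix $I-\frac1n\sum_{j\ne i}D_{ij}k_{ij}\Pi_{ij}$ is positive semidefinite by (3) and has trace $\kappa_i$, so it is at most $\kappa_iI$. Expanding (2) thus gives

$$0\le\langle\kappa|v|^2\rangle+\frac1{n^2}\sum_{i\ne j}D_{ij}k_{ij}\,v_i^\top\Pi_{ij}v_j.$$

Replacing $k_{ij}\Pi_{ij}$ by $H_h(z_i-z_j)$ costs at most $2\langle b|v|^2\rangle$. Replacing $D_{ij}$ by $1+\varepsilon M_{c_ic_j}$ costs $o(\varepsilon)\langle|v|^2\rangle$. We may also add the nonnegative terms $i=j$. Since $M_{cc'}=|m_c|^2+|m_{c'}|^2-2m_c\cdot m_{c'}$ and $Q\ge0$, the resulting double sum is at most

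$$Q(v)+2\varepsilon Q(|m|^2v,v)-2\varepsilon Q(sv)\le2Q(v)+C\varepsilon^2\langle|v|^2\rangle-2\varepsilon Q(sv).$$

By (15), for a suitable $\tau=o(\varepsilon)$ and all $v$,

$$\varepsilon Q(sv)\le Q(v)+C\langle q|v|^2\rangle.\tag{20}$$

**Step 2: Relative translations.** Let $e$ be a unit vector and take $\phi\in C_c^\infty$ with $\nabla\phi=e$ on $B_3$. By (7) and Cauchy–Schwarz,

$$\langle sv\cdot\nabla(P_h*\phi)\rangle^2\le CQ(sv)\int|\xi|^3|\hat\phi|^2\,d\xi.$$

As $\nabla(P_h*\phi)\to e$ uniformly on $\overline{B_2}$, we get $\langle sv\cdot e\rangle^2\le CQ(sv)+o(1)\langle|v|^2\rangle$.

Put $\alpha_v=\frac1n\sum_iv_i\delta_{z_i}$. Using (20), (7), and $(1+t)e^{-t}\le2e^{-t/2}$, and enlarging $\tau$, we obtain

$$\langle sv\cdot e\rangle^2\le\frac C\varepsilon\Big(\int e^{-h|\xi|/2}\,\frac{|\xi\cdot\hat\alpha_v|^2}{|\xi|^3}\,d\xi+\langle q|v|^2\rangle\Big).$$

**Step 3: Duality.** The bracket is the squared norm of a linear image of $v$ in the real Hilbert space $L^2(\mathbb R^2;\mathbb C)\oplus\mathbb R^{2n}$. The Riesz representation theorem gives $g\in L^2$ and $w_i\in\mathbb R^2$ with $\|g\|_2^2+\langle|w|^2/q\rangle\le C/\varepsilon$ such that, for all $v$,

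$$\langle sv\cdot e\rangle=\langle(Y_e+w)\cdot v\rangle,\qquad Y_e(x)=\operatorname{Re}\int g(\xi)\,e^{-h|\xi|/4}\frac{\xi}{|\xi|^{3/2}}\,e^{-i\xi\cdot x}\,d\xi.$$

Hence $s_{c_i}e=Y_e(z_i)+w_i$ for every $i$. The field $Y_e$ is smooth and curl-free, with integrable Fourier transform. The matrix $Y$ with rows $Y_{e_1}$ and $Y_{e_2}$ satisfies (19). ∎

We next transfer this information from the points to the whole disk.

**Lemma 9.** *For every Lipschitz function $G$ on $2\times2$ matrices and every $\chi\in C_c^\infty(\Omega)$,*

$$\limsup\Big|\int\chi\,G(Y)\,\varrho-\sum_cG(s_cI)\int\chi\,\theta_c\,d\rho^*\Big|\le C\operatorname{Lip}(G)\,\|\chi\|_{L^2(\lambda)}.$$

*Proof.* The claim holds for constant $G$, so assume $G(0)=0$ and $\operatorname{Lip}G=1$. Let $f=G(Y)$. By (19) and the Sobolev inequality $\|Y\|_4\le C[Y]$, we have $[f]+\|f\|_4\le C\varepsilon^{-1/2}$. We make four comparisons.

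*Part A.* By (14),

$$\Big|\int f\chi(\varrho-\tilde\mu)\Big|\le[f]\,[\chi W]+\|f\|_4\|E\|_{4/3}\le C\varepsilon^{-1/2}[\chi W]+o(1).$$

*Part B.* We have $\|\chi\tilde\mu-P_h*(\chi\mu)\|_{4/3}\le\operatorname{Lip}(\chi)\,\big\||y|P_h(y)\big\|_{4/3}=O(\sqrt h)$. The integrals of $f$ against these two densities thus differ by $O(\sqrt{h/\varepsilon})=o(1)$.

*Part C.* The integrals of $f$ against $P_h*(\chi\mu)$ and $\chi\mu$ differ by at most $\int P_h(y)N(y)\,dy$, where

$$N(y)=\frac1n\sum_i|\chi(z_i)|\,|Y(z_i+y)-Y(z_i)|.$$

Write $N(y)=\int(Y(\cdot+y)-Y):d\alpha$, where $\alpha=\frac1n\sum_i\chi(z_i)S_i\delta_{z_i}$ for suitable matrices $S_i$ of unit Frobenius norm. By $|e^{i\xi\cdot y}-1|^2\le2|\xi||y|$, Cauchy–Schwarz, and (19),

$$N(y)^2\le\frac{C|y|}\varepsilon\int e^{-h|\xi|/2}|\hat\alpha|^2\,d\xi\le\frac{C|y|}{\varepsilon n^2}\sum_{i,j}|\chi(z_i)\chi(z_j)|\,P_{h/2}(z_i-z_j)\le\frac{C|y|}h\,\frac{\langle\chi^2b\rangle}\varepsilon.$$

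The last step uses $P_{h/2}\le Chk_h^3$. Since $\int P_h(y)\sqrt{|y|/h}\,dy$ is a finite absolute constant, the difference is at most $C(\langle\chi^2b\rangle/\varepsilon)^{1/2}$.

*Part D.* By (19) and Cauchy–Schwarz,

$$\Big|\int f\chi\,d\mu-\sum_cG(s_cI)\int\chi\,d\mu_c\Big|\le C\big(\langle\chi^2q\rangle/\varepsilon\big)^{1/2}.$$

Adding the four bounds and using (15), Lemma 7, and $\mu_c\to\theta_c\rho^*$ proves the claim. ∎

### C.3 Such a gradient cannot oscillate

Let $\mathcal S=\{s_1I,\dots,s_LI\}$. The next lemma is a standard form of the rigidity of incompatible gradients (cf. Ball & James, 1987).

**Lemma 10.** *If smooth maps $\Psi_j:B_1\to\mathbb R^2$ satisfy $\int_{B_1}\operatorname{dist}(\nabla\Psi_j,\mathcal S)\to0$, then a subsequence of $\nabla\Psi_j$ converges in measure to a constant in $\mathcal S$.*

*Proof.* After subtracting constants, $\Psi_j$ is bounded in $W^{1,1}$, so a subsequence converges in $L^1$ to some $\Psi$. Identify $\mathbb R^2$ with $\mathbb C$. Multiples of the identity are complex linear, so $\bar\partial\Psi_j\to0$ in $L^1$ and $\Psi$ is holomorphic.

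For a cutoff $\chi$, the functions $f_j=\chi(\Psi_j-\Psi)$ satisfy $\|\bar\partial f_j\|_1\to0$. The weak $L^1$ Calderón–Zygmund inequality (Stein, 1970, Chapter II) gives $|\{|\partial f_j|>t\}|\le C\|\bar\partial f_j\|_1/t$. Hence $\nabla\Psi_j\to\nabla\Psi$ in measure. The limit is continuous with values in the finite set $\mathcal S$, so it is constant. ∎

*Proof of Theorem 2.* Lemma 9 with $G=|\cdot|$ shows that $Y$ is bounded in $L^1_{\rm loc}(\Omega)$. For Lipschitz $G$, any weak limit of $G(Y)\varrho\,dx$ differs from $\sum_cG(s_cI)\theta_c\rho^*$ by a measure that defines a bounded functional on $L^2(\lambda)$. This measure is absolutely continuous with respect to $\lambda$, so it is singular. Recall also that $\varrho\to\rho^*>0$ uniformly on $\Omega$.

Fix a class $c$. We apply this observation to two functions, passing to a subsequence.

- For $G_0=\operatorname{dist}(\cdot,\mathcal S)$, the measures $G_0(Y)\,dx$ converge weakly to a singular measure $\beta\ge0$.
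- Let $G_1$ be bounded and Lipschitz, equal to 1 at $s_cI$ and to 0 on the rest of $\mathcal S$. A weak limit of bounded functions has no singular part, so $G_1(Y)\to\theta_c$ weakly-$*$ in $L^\infty(\Omega)$.

Almost every $x_0\in\Omega$ is a Lebesgue point of $\theta_c$ and satisfies $\beta(x_0+\overline{B_t})=o(t^2)$ as $t\to0$. For such a point, choose $t_j\to0$ and then $n_j\to\infty$ fast enough. The fields $Y_j(x)=Y(x_0+t_jx)$, taken at sample size $n_j$, are Jacobians on $B_1$ with

$$\int_{B_1}G_0(Y_j)\to0,\qquad\frac1\pi\int_{B_1}G_1(Y_j)\to\theta_c(x_0).$$

By Lemma 10, $\theta_c(x_0)\in G_1(\mathcal S)\subseteq\{0,1\}$. Since $r<R$ and $c$ were arbitrary, the sets $A_c=\{\theta_c=1\}$ partition $B_R$ up to a null set. ∎

### C.4 Nearest-neighbor accuracy

*Proof of Corollary 3.*

**Step 1: Concentration.** Divide all dissimilarities by $\sqrt{2d\sigma^2}$, which only rescales the local minima. With $\varepsilon=D^2/(4d\sigma^2)$, we then have $D_{ij}^2=|g_i-g_j|^2/(2d)+2\varepsilon M_{c_ic_j}$. Condition (6) gives

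$$\varepsilon\le\gamma/4,\qquad\varepsilon\sqrt n\ge1/(4\gamma),\qquad\sqrt{\log n/d}\le4\sqrt\gamma\,\varepsilon.$$

A $\chi^2_d$ variable deviates from $d$ by more than $2\sqrt{dt}+2t$ with probability at most $2e^{-t}$ (Laurent & Massart, 2000). Take $t=3\log n$ and a union bound over pairs. For small $\gamma$, with probability at least $1-1/n$,

$$\max_{i\ne j}|D_{ij}-1-\varepsilon M_{c_ic_j}|\le C\sqrt\gamma\,\varepsilon.$$

If no $\gamma$ worked on this event, letting $\gamma\to0$ would give a sequence of local minima satisfying the hypotheses of Theorem 2, with $k=o(n)$ and $k$NN error above $\eta$. Pass to the subsequence provided by the theorem.

**Step 2: Counting neighbors.** For $\delta>0$, choose compact subsets of the $A_c$ with total $\rho^*$-mass at least $1-\delta$. Enclose them in open sets $O_c\subset B_R$ at positive mutual distance. Call $i$ *misplaced* if $z_i\notin O_{c_i}$. By weak convergence, eventually at most $2\delta n$ points are misplaced.

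Since $\rho^*>0$ on $B_R$ and $k=o(n)$, the distance to the $k$th nearest neighbor tends to zero uniformly on $B_R$. So for large $n$, every neighbor pair with different labels contains a misplaced point.

Each point is among the $k$ nearest neighbors of at most $7k$ others. To see this, split the plane around it into seven equal sectors. If one sector contained $k+1$ such points, the farthest of them would have $k$ strictly closer neighbors.

Hence at most $16\delta nk$ ordered neighbor pairs have different labels. Each misclassified point accounts for at least $k/2$ of them, so the error is at most $32\delta$. Taking $\delta<\eta/32$ gives a contradiction. ∎
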